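# Learning Predictive Linear-Gaussian Models Without Rank or Stability Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Predictive Linear-Gaussian (PLG) model describes a dynamical system by the distribution of its next $n$ observations. It can represent any $n$-dimensional Kalman filter model with scalar output. The original learning guarantee for PLGs is asymptotic and needs a rank condition that excludes all zero-mean systems. We give finite-sample guarantees for every valid PLG, including explosive and arbitrarily ill-conditioned ones. Learning the distribution of length-$N$ traces to total variation distance $\varepsilon$, with confidence $1-\delta$, takes $\Theta((n^2+n\log N+\log(1/\delta))/\varepsilon^2)$ traces. We also give an algorithm that needs $\mathrm{poly}(n,\log(N/\varepsilon))/\varepsilon^2$ traces and runs in time polynomial in the data size and the logarithm of a condition number. Neither sample size depends on the parameters of the system. Finally, we show that $2n+1$ is the shortest trace length at which every PLG can be estimated consistently.

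## 1 INTRODUCTION

Many systems can be restarted and watched but cannot be driven by inputs. The data then consist of independent traces, and the usual model is a Linear Dynamical System (LDS) with hidden state. Rudary, Singh, and Wingate (2005) introduced the PLG as an alternative whose parameters refer only to observations. They showed that $n$-dimensional PLGs include all $n$-dimensional LDSs with scalar output.

They also proved (their Theorem 2) that a moment estimator, called CE, is consistent for traces of length at least $2n$, provided that a Hankel matrix of mean observations has full rank. This *unique mean trend* (UMT) condition fails for every zero-mean system. The theorem gives no sample size, and CE can return parameters that define no distribution.

Rudary and Singh (2006, 2008) extended consistency to controlled and vector-valued systems. Later finite-sample results for LDSs impose conditions on the system. Tsiamis and Pappas (2019) treat a non-explosive system whose Kalman filter is in steady state. Bakshi, Liu, Moitra, and Yau (2023) use inputs, and their bounds depend on observability and controllability condition numbers. Shekhtman et al. (2025) analyze maximum likelihood from many traces under regularity conditions.

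The closest setting to ours is that of Xin, Chiu, and Sundaram (2022), who estimate system matrices from many traces without inputs. They assume observability, controllability, and a further rank condition, and their constants depend on the system. When the initial mean is nonzero, they also need a non-explosive system and growing trace lengths. These LDS results allow vector observations, which ours do not.

Guarantees that are uniform over all recurrences are known for simpler problems. DasGupta and Sontag (1996) obtained sample sizes of roughly $n\log N$ for linear recurrent classifiers. Ostrovskii (2024), continuing work of Juditsky and Nemirovski, gave a tractable, nearly optimal estimator for a deterministic recurrent signal in white noise. For a PLG the noise covariance must also be learned, to relative accuracy in every direction. Treating a trace as an unstructured Gaussian vector does this with order $N^2/\varepsilon^2$ traces.

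We improve the theorem of Rudary et al. in three steps. Theorem 1 removes UMT and finds the exact trace length needed. Theorem 2, our main result, determines the number of traces up to a universal constant, with an estimator that always returns a valid PLG. Theorem 3 shows that polylogarithmic dependence on $N$ is attainable in polynomial time. We know of no earlier sample size polylogarithmic in $N$ that holds uniformly over this class, even for an inefficient estimator.

## 2 THE MODEL AND ITS MOMENTS

Let $Y_1,Y_2,\dots$ be a scalar Gaussian process, and let $Z_t=(Y_{t+1},\dots,Y_{t+n})^T$. The process is an $n$-dimensional PLG with parameters $(\mu_0,\Sigma_0,g,C,\sigma^2)$ if $Z_0\sim\mathcal N(\mu_0,\Sigma_0)$ and

$$Y_{t+n+1}=g^TZ_t+\eta_{t+n+1}\qquad(t\ge0),\tag{1}$$

where, given $Y_1,\dots,Y_t$, the noise $\eta_{t+n+1}$ has mean zero, variance $\sigma^2$, and covariance $C$ with $Z_t$. The vector $g$ is the *trend*.

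**Valid PLGs** We call a PLG *valid* if its parameters define such a process and every initial segment has nonsingular covariance. Nonsingularity is implicit in the original model, whose state update divides by the one-step predictive variance. Validity is our only assumption. Any LDS with positive observation noise satisfies it.

**Moments** Put $a_0=1$ and $a_k=-g_{n+1-k}$ for $1\le k\le n$, so that $\eta_t=\sum_{k=0}^na_kY_{t-k}$. The definition makes $\eta_t$ independent of $Y_1,\dots,Y_{t-n-1}$, so conditioning on these variables does not change its covariances. The definition is therefore equivalent to the existence of numbers $c_l$, zero for $l>n$, such that

$$\mathrm E\,\eta_t=0,\qquad \mathrm{Cov}[\eta_t,Y_s]=c_{t-s}\qquad(t>n,\ 1\le s\le t).\tag{2}$$

Here $C_i=c_{n+1-i}$ and $\sigma^2=\sum_ka_kc_k$. Write

$$m_t=\mathrm E\,Y_t,\qquad S_{ts}=\mathrm{Cov}[Y_t,Y_s],\qquad \Delta_{ts}=S_{t+1,s+1}-S_{ts}.$$

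A sequence $w$ *obeys* $g$ if $w_{t+n}=\sum_{i=1}^ng_iw_{t+i-1}$ for all $t\ge1$.

**Lemma 1** *A Gaussian process with nonsingular initial segments is a PLG with trend $g$ if and only if the sequences $(m_t)_t$, $(S_{t+1,1})_t$, and $(\Delta_{ts})_t$ for every $s\ge1$ all obey $g$.*

The proof is in Appendix A.1. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and all implied constants are universal.

## 3 LEARNING ARBITRARY PLGS

We are given $n$ and $K$ independent traces of length $N$. We write $\mathcal D$ for the distribution of one trace. We first ask how long the traces must be, and then how many are needed.

**Trace Length** CE finds the trend from the means alone, whereas Lemma 1 supplies further equations. Take the $n+2$ sequences $(m_t)$, $(S_{t+1,1})$, and $(\Delta_{t1}),\dots,(\Delta_{tn})$. For each, write the recurrence at $t=1,\dots,n$. The second sequence gives equations of extended Yule–Walker type, and the last $n$ account for nonstationarity.

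The resulting system $\Gamma g=\Lambda$ involves only $Y_1,\dots,Y_{2n+1}$. Its solution need not be unique; white noise, for instance, admits every trend. We substitute sample moments and regularize:

$$\widehat g=\arg\min_g\ \|\widehat\Gamma g-\widehat\Lambda\|^2+K^{-1/2}\|g\|^2.\tag{3}$$

Let $\widehat\mu_0$ and $\widehat\Sigma_0$ be the sample mean and covariance of $Z_0$. Let $\widehat\sigma^2$ be the sample variance of $Y_{n+1}-\widehat g^TZ_0$, and let $\widehat C$ be its sample covariance with $Z_0$.

**Theorem 1** *For every valid $n$-dimensional PLG and every $N\ge2n+1$, these estimates converge almost surely to the parameters of a valid PLG that generates the same infinite process. In particular, they converge to the true parameters whenever those are unique. For $N\le2n$, no estimator has this property, even with convergence in probability.*

The proof is in Appendix A.2.

**Number of Traces** Since the parameters need not be identifiable, we measure error by the total variation distance $\mathrm{TV}$ between trace distributions. This bounds the error in the probability of every event concerning a trace.

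We use the minimum-distance method (Yatracos, 1985; Devroye & Lugosi, 2001). Fix a countable list of valid $n$-dimensional PLGs whose trace distributions are TV-dense in the class. Such a list exists because $L^1(\mathbb R^N)$ is separable. Let $\mathcal Y$ consist of the sets $\{y:f(y)>f'(y)\}$, where $f$ and $f'$ are trace densities from the list. With $\mathcal D_K$ the empirical distribution, return the first listed PLG whose distribution $\widehat{\mathcal D}$ comes within $1/K$ of minimizing

$$\sup_{A\in\mathcal Y}|\widehat{\mathcal D}(A)-\mathcal D_K(A)|.\tag{4}$$

**Definition 1** *$K^*(n,N,\varepsilon,\delta)$ is the least number of traces from which some estimator achieves $\mathrm{TV}(\widehat{\mathcal D},\mathcal D)\le\varepsilon$ with probability at least $1-\delta$, for every valid $n$-dimensional PLG.*

**Theorem 2** *There is a universal $\varepsilon_0>0$ such that, for $n\ge2$, $N\ge2n+1$, and $0<\varepsilon,\delta\le\varepsilon_0$,*

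$$K^*(n,N,\varepsilon,\delta)=\Theta\!\left(\frac{n^2+n\log N+\log(1/\delta)}{\varepsilon^2}\right).$$

*Estimator (4) attains the upper bound and always returns a valid $n$-dimensional PLG. The lower bound holds for all estimators, even on non-explosive LDSs with unit observation noise.*

The proof is in Appendix A.3. A direct parameter count would give $n^2\log N$. The saving comes from writing the log-likelihood so that all but $O(n)$ of its parameters enter linearly.

**Caveats** Theorem 2 concerns the first $N$ observations, and no uniform guarantee can reach further. Indeed, white noise plus the mean $m_t=\lambda^{t-N-1/2}$ is a PLG. As $\lambda\to\infty$, its first $N$ observations tend to white noise while $m_{N+1}\to\infty$. Also, (4) is not an efficient procedure. The next section addresses computation.

## 4 LEARNING IN POLYNOMIAL TIME

Our algorithm alternates two steps. The first uses a rough moment estimate to find coordinates in which the moment matrix is well conditioned and has a sparse expansion. The second estimates that expansion. We begin with a large ridge term and halve it in each round, using the same traces throughout.

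Several ingredients are borrowed:

- Trigonometric transforms of Toeplitz-like matrices are classical (Gohberg, Kailath, & Olshevsky, 1995), as is linearizing a rational fit by clearing its denominator (Levy, 1959).
- We use the wavelets of Alpert et al. (1993) and hard thresholding (Donoho & Johnstone, 1994).
- Halving a ridge term comes from matrix sparsification (Kapralov et al., 2014). Kamath et al. (2019) precondition Gaussians recursively.
- Depersin (2020) controls medians of means through VC dimension.

**Coordinates** For $1\le j,t\le N$, put

$$\theta_j=\frac{\pi j}{N+1},\qquad x_j=2\cos\theta_j,\qquad F_{jt}=\frac{\sin t\theta_j}{\sin\theta_j}.$$

Replace each trace $Y$ by $\xi=(1,FY)$, indexed by $0,\dots,N$, and set $x_0=0$. Let $M=\mathrm E\,\xi\xi^T\succ0$ and $M_\lambda=M+\lambda\,\mathrm{Id}$.

**Cells** Put $\nu=n+2$ and $\ell=\lceil2\log_2(N+1)\rceil$. We arrange the indices in three trees, with roots $\{0\}$, the odd indices, and the positive even indices. In the last two trees, a *cell* of depth $i\le\ell$ consists of the indices whose $x_j$ lies in one of the $2^i$ dyadic subintervals of $[-2,2)$. Empty cells are discarded, and $\{0\}$ is also a cell. The points $x_1,\dots,x_N$ are at least $4/(N+1)^2$ apart, so the leaves are singletons.

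For an index set $I$, let $\mathcal P_k(I)\subseteq\mathbb R^I$ consist of the vectors $(f(x_j))_{j\in I}$ with $f$ a polynomial of degree at most $k$. Products and quotients of vectors are taken entrywise.

**Whitening** The input is a matrix $M'\succ0$. For a cell $I$ with $|I|>\nu+1$ and a matrix $A\succ0$, consider the convex program

$$\min_{h\in\mathcal P_\nu(I),\ 1\le h\le2}\quad\max_{v\in\mathbb R^I,\ v\perp\mathcal P_\nu(I),\ \|v\|=1}\ (hv)^TA_{II}(hv).\tag{5}$$

Solve it within a factor of 2 for $A=M'$ and for $A=(M')^{-1}$. Call the solutions $h_+,h_-$ and their values $\beta_+,\beta_-$. *Accept* $I$ if $\beta_+\beta_-\le1024$. Cells with $|I|\le\nu+1$ are always accepted, with $h_\pm=1$ and $\beta_\pm=1$.

The maximal accepted cells form a partition $\mathcal A$. Define

$$V=\bigoplus_{I\in\mathcal A}\big(\mathcal P_\nu(I)/h_++\mathcal P_\nu(I)/h_-\big).$$

Let $P$ be the orthogonal projection onto $V$, and let $\Pi=\mathrm{Id}-P$. Let $D$ be diagonal, with value $\beta_+^{-1/2}$ on each $I\in\mathcal A$. It commutes with $P$. The output is the symmetric invertible matrix

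$$W=D\Pi+(PM'P)^{-1/2},\tag{6}$$

where the inverse square root is taken on $V$. The vector $h_+$ locates directions of very large variance, and $h_-$ locates directions of very small variance.

**Denoising** This step estimates $G=WM_\lambda W$. It uses a degree $k$, a tolerance $\tau$, and a fixed division of the traces into equal groups. These are specified in Appendix A.4.

For an index set $U$, build an orthonormal *wavelet basis* of $\mathbb R^U$ as follows. Each root $I$ contributes an orthonormal basis of $\mathcal P_k(I\cap U)$. Each non-leaf cell $I$ contributes an orthonormal basis for the orthogonal complement of $\mathcal P_k(I\cap U)$ in the sum of the corresponding spaces of its children.

For $1\le b\le\ell$, let $U_b$ be the set of indices whose $b$th binary digit is 1. The *test matrices*, all of Frobenius norm 1, are:

- $\psi\psi'^T$, where $\psi$ and $\psi'$ are basis vectors for $U_b$ and its complement, respectively;
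- $\mathrm{diag}(\psi)$, where $\psi$ is a basis vector for $\{0,\dots,N\}$.

Let $\overline M_i$ be the average of $\xi\xi^T$ in group $i$. For each test matrix $B$, estimate $\langle B,G\rangle=\mathrm{tr}(B^TG)$ by

$$\operatorname{median}_i\ \langle B,W(\overline M_i+\lambda\,\mathrm{Id})W\rangle.\tag{7}$$

Replace estimates of magnitude at most $2\tau$ by zero. Summing the expansions gives estimates of the diagonal of $G$ and of each block $U_b\times U_b^c$. Assemble a symmetric $\widehat G$, taking each off-diagonal entry from the first $b$ that separates its two indices. The output is $\widehat M=W^{-1}\widehat GW^{-1}$.

**Iteration** Initialize $\lambda=2\operatorname{median}_i\mathrm{tr}\,\overline M_i$ and $M'=\lambda\,\mathrm{Id}$. Whiten and denoise. Stop if

$$\lambda\le\frac{\varepsilon\,\lambda_{\min}(\widehat M)}{100\sqrt{N+1}}.\tag{8}$$

Otherwise set $M'=\widehat M$, halve $\lambda$, and repeat. (The algorithm fails if $\widehat M\not\succ0$.)

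On stopping, undo $F$ to obtain an estimate $\widetilde M$ of the second-moment matrix of $(1,Y)$. Return

$$\widehat{\mathcal D}=\mathcal N\big(\widetilde M_{Y0}/\widetilde M_{00},\ \ \widetilde M_{YY}-\widetilde M_{Y0}\widetilde M_{0Y}/\widetilde M_{00}\big).\tag{9}$$

Let $\kappa$ be the condition number of the true second-moment matrix of $(1,Y)$. We count exact real operations, and allow eigendecompositions at polynomial cost.

**Theorem 3** *Let $n\ge1$, $N\ge2n+1$, and $0<\varepsilon,\delta<1$. For every valid $n$-dimensional PLG, the algorithm uses*

$$K=O\!\left(\frac{n^{14}\log^{24}(N/\varepsilon)\,\log(2/\delta)}{\varepsilon^2}\right)$$

*traces. With probability at least $1-\delta$, it stops after $\mathrm{poly}(N,K,\log\kappa)$ operations and satisfies $\mathrm{KL}(\mathcal D\,\|\,\widehat{\mathcal D})\le\varepsilon^2$.*

The proof is in Appendix A.4. Pinsker's inequality gives $\mathrm{TV}\le\varepsilon$. By the chain rule, the learned one-step predictions have expected excess log loss at most $\varepsilon^2$, summed over an entire new trace.

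The number $\kappa$ affects only the running time. An LDS with parameter entries bounded by $L\ge2$ and observation noise variance at least $1/L$ has $\log\kappa=O(N\log(nL))$. Thus the time remains polynomial for explosive systems.

**Caveats** The output (9) is a Gaussian distribution on traces and need not be an $n$-dimensional PLG. The exponents are far above those of Theorem 2, and we do not claim that the algorithm is practical as stated.

## 5 CONCLUSION AND FUTURE WORK

Every valid PLG can be estimated consistently from traces of length $2n+1$. Its trace distribution can be learned from a number of traces that depends only on the dimension, the trace length, the accuracy, and the confidence. We have found that number up to a constant factor, and shown that a polynomial-time algorithm needs at most polynomially more.

The main open question is whether the optimal sample size can be reached efficiently with an $n$-dimensional PLG as output. Our proofs also rely on a scalar recurrence, so vector observations need further work.

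## A APPENDIX

### A.1 Moment Identities

**Proof of Lemma 1** For $t>n$,

$$\mathrm E\,\eta_t=\sum_ka_km_{t-k},\qquad \mathrm{Cov}[\eta_{t+1},Y_1]=\sum_ka_kS_{t-k+1,1},$$

$$\mathrm{Cov}[\eta_{t+1},Y_{s+1}]-\mathrm{Cov}[\eta_t,Y_s]=\sum_ka_k\Delta_{t-k,s}.$$

Condition (2) holds exactly when the first two sums vanish for all $t>n$ and the third vanishes for all $t>n$ and $s\le t$. It remains to remove the restriction $s\le t$.

Extend the leading $n\times n$ block of $\Delta$ to the unique array $\Delta'$ whose rows and columns all obey $g$. This array is symmetric. When $t\ge s$ and $t>n$, both $\Delta_{ts}$ and $\Delta'_{ts}$ are given by the same combination of entries with smaller index sum. Induction on $t+s$, with symmetry, gives $\Delta=\Delta'$. ∎

The next identity underlies Section 4. It constrains $M$ and $M^{-1}$ in the same way.

**Lemma 2** *There are nonzero polynomials $p,q$ of degree at most $\nu$, nonnegative on $[-2,2]$, with the following property. For every $u\in\mathbb R^{N+1}$ and every cell $I\ne\{0\}$,*

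$$\big(q(x_j)(Mu)_j-p(x_j)u_j\big)_{j\in I}\in\mathcal P_\nu(I).\tag{10}$$

*The same holds for $M_\lambda$, with $p_\lambda=p+\lambda q$ in place of $p$.*

*Proof.* By (2), $(\eta_t)_{t>n}$ is stationary, with autocovariance $\gamma_l=\gamma_{-l}=\sum_ka_kc_{l+k}$ for $l\ge0$. This vanishes for $l>n$, and $\gamma_0>0$ by validity. Define nonzero polynomials $p_0,q_0$ of degree at most $n$ by

$$p_0(z+z^{-1})=\sum_l\gamma_lz^l,\qquad q_0(z+z^{-1})=\sum_{k,l}a_ka_lz^{k-l}.$$

Both are nonnegative on $[-2,2]$: for $|z|=1$, the first is a spectral density and the second is a squared modulus.

For $t>n$, let $\zeta_t=\sum_ka_k\eta_{t+k}=\sum_{k,l}a_ka_lY_{t+k-l}$. We claim that $\mathrm{Cov}[\zeta_t,Y_s]=\gamma_{t-s}$ for all $s\ge1$. For $s\le t$ this follows from (2). For $s>t$ it follows by induction, since $a_0=1$ and

$$\sum_ka_k\mathrm{Cov}[\zeta_t,Y_{s-k}]=\mathrm{Cov}[\zeta_t,\eta_s]=\sum_ka_k\gamma_{t-(s-k)}.$$

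Restrict $m$ and $S$ to times $1,\dots,N$. Let $J$ be the $N\times N$ matrix with ones on the two diagonals next to the main diagonal and zeros elsewhere. For $n<t\le N-n$, we have $(q_0(J)Y)_t=\zeta_t$ and $p_0(J)_{ts}=\gamma_{t-s}$. Hence $q_0(J)m$ and $q_0(J)S-p_0(J)$ vanish outside their first and last $n$ rows.

The sine transform satisfies $FJ=\mathrm{diag}(x_j)F$ and $FF^T=\mathrm{diag}\big(2(N+1)/(4-x_j^2)\big)$. Therefore, for $j\ge1$,

$$q_0(x_j)(Mu)_j=\frac{2(N+1)p_0(x_j)}{4-x_j^2}\,u_j+(Fw)_j,$$

where $w$ is supported on the first and last $n$ coordinates.

Now $F_{jt}$ is a polynomial of degree $t-1$ in $x_j$, and $F_{j,N+1-t}=(-1)^{j+1}F_{jt}$. So on each parity class, $Fw$ is a polynomial of degree less than $n$. Take $q=(4-x^2)q_0$ and $p=2(N+1)p_0$. The statement for $M_\lambda$ is immediate. ∎

### A.2 Proof of Theorem 1

Let $g$ be a true trend, so that $\Gamma g=\Lambda$. Let $g'$ be any other solution, and let $w$ be one of the $n+2$ sequences. The residual $w_{t+n}-\sum_ig'_iw_{t+i-1}$ is a combination of shifts of $w$, so it obeys $g$. Its first $n$ terms vanish, so it vanishes identically.

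The rows of $\Delta$ obey $g$, so every column of $\Delta$ is a combination of the first $n$. Thus every sequence in Lemma 1 obeys $g'$. The solutions of $\Gamma g'=\Lambda$ are therefore exactly the trends that represent the process.

Let $g^\circ$ be the solution of least norm. By the law of the iterated logarithm, the errors in $\widehat\Gamma$ and $\widehat\Lambda$ are almost surely $o(K^{-1/4})$. Comparing $\widehat g$ with $g^\circ$ in (3) gives

$$\|\widehat\Gamma\widehat g-\widehat\Lambda\|^2+K^{-1/2}\|\widehat g\|^2\le K^{-1/2}\big(\|g^\circ\|^2+o(1)\big).$$

So $\widehat g$ is bounded, and each limit point is a solution of norm at most $\|g^\circ\|$. Hence $\widehat g\to g^\circ$. The other estimates are continuous functions of $\widehat g$ and the sample moments, so they converge to the parameters belonging to $g^\circ$.

For the last claim, let $X_t=\phi X_{t-n}+e_t$ be a centered stationary Gaussian autoregression of variance $v$. Let $Y_t$ be $X_t$ plus independent white noise of variance $4-v$. This is a valid $n$-dimensional PLG by Lemma 1.

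Take $(v,\phi)=(2,\frac12)$ or $(3,\frac13)$. Both processes have autocovariance 4 at lag 0, 1 at lag $n$, and 0 at every other lag below $2n$. Their traces of length $2n$ therefore have the same distribution. But their autocovariances at lag $2n$ are $\frac12$ and $\frac13$, so no estimator is consistent for both. ∎

### A.3 Proof of Theorem 2

We use two standard facts.

**(F1)** If $L\ge v$, then $L$ polynomials of degree at most $k$ in $v$ real variables realize at most $(8ekL/v)^v$ sign vectors in $\{-,0,+\}^L$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

**(F2)** For a class of events of VC dimension $d\ge1$ and $K$ independent, identically distributed samples, with probability at least $1-\delta$ every empirical frequency is within $O\big(\sqrt{(d+\log(1/\delta))/K}\big)$ of its probability (Devroye & Lugosi, 2001).

**Lemma 3** *Suppose that, for each $y$, the entries of $\Phi(y,\vartheta)\in\mathbb R^d$ are polynomials of degree at most $k$ in $\vartheta\in\mathbb R^v$. Then the sets $\{y:u^T\Phi(y,\vartheta)>0\}$, indexed by $(u,\vartheta)$, have VC dimension $O(d+v\log(2dk))$.*

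*Proof.* Append a constant coordinate to $\Phi$, increasing $d$ by one. Fix points $y_1,\dots,y_L$ with $L\ge\max(d,v)$, and write $\Phi_i=\Phi(y_i,\vartheta)$. If a labeling $\chi\in\{\pm1\}^L$ is realized at $\vartheta$, then shifting and rescaling shows that the constraints $\chi_iu^T\Phi_i\ge1$ are feasible.

The feasible $u$ of least norm lies in the span of the $\Phi_i$ whose constraints are active. Choose a basis among these, indexed by $I$, and make it the rows of $\Phi_I$. Then $u=\Phi_I^T(\Phi_I\Phi_I^T)^{-1}\chi_I$, so for every $i$,

$$\chi_i=\mathrm{sign}\big(\Phi_i^T\Phi_I^T\,\mathrm{adj}(\Phi_I\Phi_I^T)\,\chi_I\big).$$

There are at most $(2eL/d)^d$ choices of $(I,\chi_I)$. For each choice, the expressions displayed are polynomials in $\vartheta$ of degree at most $2dk$. By (F1), shattering requires

$$2^L\le(2eL/d)^d\,(16e\,dkL/v)^v.$$

One of the two factors is then at least $2^{L/2}$. This gives $L=O(d)$ or $L=O(v\log(2dk))$. ∎

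**Upper Bound** The map from a trace to $(Z_0,\eta)$, where $\eta=(\eta_{n+1},\dots,\eta_N)$, has determinant one. The vector $\eta$ is centered, and its covariance is the positive definite Toeplitz matrix $T$ determined by $\gamma_0,\dots,\gamma_n$.

By (2), $Z_0$ is uncorrelated with $\eta_t$ for $t>2n$. So the conditional mean of $Z_0$ given $\eta$ is an affine function of the first $n$ entries of $T^{-1}\eta$. The trace density $f$ therefore satisfies

$$\log f(y)=-\tfrac12\eta^TT^{-1}\eta+H\big(y_1,\dots,y_n,(T^{-1}\eta)_1,\dots,(T^{-1}\eta)_n\big),$$

where $H$ is a quadratic polynomial, with $O(n^2)$ coefficients.

For two such densities, multiply $\log f-\log f'$ by $(\det T\det T')^2$. The result has the form $u^T\Phi(y,\vartheta)$, with $\vartheta=(g,\gamma,g',\gamma')\in\mathbb R^{4n+2}$, $d=O(n^2)$, and degree $k=O(N)$. By Lemma 3, $\mathcal Y$ has VC dimension $O(n^2+n\log N)$.

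Let $\Xi=\sup_{A\in\mathcal Y}|\mathcal D_K(A)-\mathcal D(A)|$. For two listed models, the largest discrepancy over $\mathcal Y$ equals their total variation distance. By density, the same holds for $\widehat{\mathcal D}$ and $\mathcal D$, and the infimum of (4) is at most $\Xi$. Thus $\mathrm{TV}(\widehat{\mathcal D},\mathcal D)\le2\Xi+1/K$, and (F2) gives the upper bound.

**Lower Bound** Let $\alpha$ be a sufficiently large constant multiple of $\varepsilon$, and choose $\varepsilon_0$ so that $\alpha\le1$. Each family below consists of LDSs with no process noise and unit observation noise.

*Confidence.* Compare white noise with white noise whose first observation is shifted by $\alpha$. Their total variation distance exceeds $2\varepsilon$, and their KL divergence is $\alpha^2/2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-K\alpha^2/2}$. Hence $K=\Omega(\log(1/\delta)/\varepsilon^2)$.

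Next, suppose that $L$ models have pairwise total variation above $2\varepsilon$ and pairwise KL divergence $O(\varepsilon^2)$. Fano's inequality gives $(1-\delta)\log L\le O(K\varepsilon^2)+\log2$. We already have $K\varepsilon^2=\Omega(1)$, so $K=\Omega(\log L/\varepsilon^2)$. We apply this to two standard packings.

*Initial covariance.* Let $\Sigma_0=2\,\mathrm{Id}+(\alpha/n)E$, where $E$ is symmetric with entries $\pm1$. Then $\mathrm{Id}\preceq\Sigma_0\preceq3\,\mathrm{Id}$. A shift register with initial state $\mathcal N(0,\Sigma_0-\mathrm{Id})$ produces $Z_0\sim\mathcal N(0,\Sigma_0)$, followed by independent white noise.

The Varshamov–Gilbert bound supplies $e^{\Omega(n^2)}$ such matrices at pairwise Frobenius distance $\Theta(\alpha)$. Their KL divergences are $O(\alpha^2)$. Their total variation distances are $\Omega(\alpha)$, because

$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\ge\tfrac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathrm{Id}\|_F\}$$

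(Devroye, Mehrabian, & Reddad, 2018, Theorem 1.1). Hence $K=\Omega(n^2/\varepsilon^2)$.

*Frequencies.* This is the reduction from sparse vectors recalled by Ostrovskii (2024). Suppose $N\ge10n$, and put $d=\lfloor n/2\rfloor$. The vectors $(\sqrt{2/N}\cos(2\pi jt/N))_{t\le N}$, for $1\le j<N/2$, are orthonormal. Let the mean be $\alpha/\sqrt d$ times the sum of $d$ of them. Such a mean is generated by $d$ planar rotations.

The sparse Varshamov–Gilbert bound supplies $e^{\Omega(d\log(N/d))}$ frequency sets with pairwise symmetric differences $\Omega(d)$. The means are at pairwise distance $\Theta(\alpha)$. Hence $K=\Omega(n\log(N/n)/\varepsilon^2)$.

Finally, $n\log N\le n\log(N/n)+n^2$, and $n\log N=O(n^2)$ when $N<10n$. The three bounds together prove the theorem. ∎

### A.4 Proof of Theorem 3

Call a cell *good* if it is a singleton, or if the polynomials $p$ and $q$ of Lemma 2 are positive on its points and each varies there by a factor of at most 2. In the latter case, $p_\lambda$ has the same property for every $\lambda\ge0$. Other cells are *bad*. Descendants of good cells are good, and the maximal good cells form a partition $\mathcal G$. The algorithm does not know $\mathcal G$.

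**Lemma 4** *There are $O(n\ell^2)$ bad cells.*

*Proof.* For a dyadic interval $R$ of width $w$, sum $\min\{1,w/\mathrm{dist}(z,R)\}$ over the at most $2\nu$ complex roots $z$ of $pq$, with multiplicity. Suppose the sum is at most $\frac12$. Then $p$ and $q$ are positive on $R$, and each varies by a factor of at most $\prod_z(1+w/\mathrm{dist}(z,R))\le e^{1/2}<2$.

At a fixed depth, each root contributes $O(1+\sum_{i\le2^\ell}1/i)=O(\ell)$ in total over all intervals. So each depth has $O(n\ell)$ bad cells. ∎

**Parameters** Using the universal constant in Lemma 4, fix $\rho=O(n\ell^2)$ that is at least 3 plus twice the number of bad cells. Then $|\mathcal G|\le\rho$. Choose sufficiently large universal constants $\alpha_1,\alpha_2,\alpha_3$, in that order, and set

$$r=\lceil\alpha_2\log(N/\varepsilon)\rceil,\quad k=6\nu r,\quad s_*=(k+1)\rho,\quad \tau=\frac{\varepsilon}{\alpha_1\rho^2s_*\sqrt\ell}.$$

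Use $\lceil\alpha_3(\rho^2n^2\ell+\log(2/\delta))\rceil$ groups, each of $\lceil1024\rho^2/\tau^2\rceil$ traces. The total is $O(\rho^{10}n^4\ell^2r^2\log(2/\delta)/\varepsilon^2)$, which is the stated bound.

The next two lemmas are deterministic. Both assume that

$$\tfrac14M_\lambda\preceq M'\preceq4M_\lambda.\tag{11}$$

**Lemma 5** *Under (11), $\mathcal G$ refines $\mathcal A$, so $|\mathcal A|\le\rho$. Moreover, $G=WM_\lambda W$ satisfies $\|G\|\le8\rho$ and $\|G^{-1}\|=O(\rho^2)$.*

*Proof.* Let $I$ be good with $|I|>\nu+1$. Rescale $q$ and $p_\lambda$ to $\tilde q$ and $\tilde p$, with values in $[1,2]$ on $I$. Then $p_\lambda/q=d\,\tilde p/\tilde q$ for some $d>0$.

Let $v\perp\mathcal P_\nu(I)$ be a unit vector supported on $I$. Apply (10) for $M_\lambda$, first to $u=\tilde qv$ and then to $u=M_\lambda^{-1}(\tilde pv)$. Taking inner products with $v$ gives

$$(\tilde qv)^TM_\lambda(\tilde qv)=d\sum_j\tilde p_j\tilde q_jv_j^2\le4d,$$

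$$(\tilde pv)^TM_\lambda^{-1}(\tilde pv)=d^{-1}\sum_j\tilde p_j\tilde q_jv_j^2\le4/d.$$

Both $\tilde q$ and $\tilde p$ are feasible in (5). With (11), this gives $\beta_+\le32d$ and $\beta_-\le32/d$. Thus every good cell is accepted, which proves the first claim.

Now let $I\in\mathcal A$, and let $u\perp V$ be supported on $I$. Then $u/h_+$ and $u/h_-$ are orthogonal to $\mathcal P_\nu(I)$ and have norm at most $\|u\|$. Hence

$$u^TM_\lambda u\le4\beta_+\|u\|^2,\qquad u^TM_\lambda^{-1}u\le4\beta_-\|u\|^2.$$

It follows that the diagonal blocks, relative to $\mathcal A$, of $\Pi G\Pi=D\Pi M_\lambda\Pi D$ have norm at most 4. Those of $\Pi G^{-1}\Pi=D^{-1}\Pi M_\lambda^{-1}\Pi D^{-1}$ have norm at most 4096. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so

$$\|\Pi G\Pi\|\le4\rho,\qquad\|\Pi G^{-1}\Pi\|\le4096\rho.$$

Also $\frac14P\preceq PGP\preceq4P$, by (6) and (11). Therefore $\|G\|\le4\rho+4\le8\rho$.

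Finally, suppose $\|G^{1/2}u\|=1$. Then $\|\Pi u\|\le\|\Pi G^{-1/2}\|\le64\sqrt\rho$, and

$$\tfrac12\|Pu\|\le\|G^{1/2}Pu\|\le1+\|G^{1/2}\Pi u\|\le1+128\rho.$$

So $\|u\|^2=O(\rho^2)$, which bounds $\|G^{-1}\|$. ∎

**Lemma 6** *Suppose that (11) holds and that every estimate (7) is within $\tau$ of $\langle B,G\rangle$. Then*

$$\|M_\lambda^{-1/2}\widehat MM_\lambda^{-1/2}-\mathrm{Id}\|_F\le\varepsilon/100.$$

*Proof.* We show that $G$ is piecewise rational, approximate it by piecewise polynomials, and then bound the thresholding error.

*Rational structure.* Let $I\in\mathcal G$ have at least two indices. Take $h_\pm$ from the cell of $\mathcal A$ containing $I$, and rescale $q$ to $\tilde q$ with values in $[1,2]$ on $I$. On $I$, define

$$\omega=h_+h_-\tilde q/8\in[\tfrac18,1],\qquad f=D^2p_\lambda/q.$$

On singleton cells of $\mathcal G$, put $\omega=1$ and $f=0$. Let $\mathcal R=\bigoplus_{I\in\mathcal G}\mathcal P_{3\nu}(I)/\omega$. Then $f\in\mathcal R$.

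By (6), the range of $W-D$ lies in $V$. So for every $u$, we have $Gu\in DM_\lambda Wu+V$ and $Wu\in Du+V$. Apply (10) to $Wu$. On each non-singleton $I\in\mathcal G$, it gives

$$Gu-fu\ \in\ V+(p_\lambda/q)V+\mathcal P_\nu(I)/q\ \subseteq\ \mathcal P_{3\nu}(I)/\omega,$$

because the restriction of $V$ to $I$ lies in $\mathcal P_{2\nu}(I)/(h_+h_-)$. Thus the symmetric matrix $G-\mathrm{diag}(f)$ has all its rows and columns in $\mathcal R$.

*Polynomial approximation.* Let $Q=\mathrm{diag}(1-(1-\omega)^r)$ and $G^\circ=QGQ$. The polynomial $1-(1-\omega)^r$ is divisible by $\omega$. So $Q$ maps $\mathcal R$ to vectors that are polynomials of degree at most $3\nu r$ on each cell of $\mathcal G$.

The rows and columns of $Q(G-\mathrm{diag}(f))Q$ are therefore such vectors, and this matrix agrees with $G^\circ$ off the diagonal. The diagonal of $G^\circ$ is a polynomial of degree at most $6\nu r=k$ on each cell of $\mathcal G$. Since $\|Q\|\le1$ and $\|\mathrm{Id}-Q\|\le(7/8)^r$,

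$$\|G-G^\circ\|_F\le2(7/8)^r\cdot8\rho\sqrt{N+1}\le\tau.$$

The last inequality holds for large $\alpha_2$, because $1/\tau\le\alpha_1N^{O(1)}r/\varepsilon$.

*Thresholding.* A wavelet contributed by a good non-leaf cell is orthogonal to every vector that is piecewise polynomial of degree $k$ on $\mathcal G$. Each basis has at most $s_*$ other vectors: at most $k+1$ per root and $2(k+1)$ per bad cell. So $G^\circ$ has at most $s_*^2$ nonzero coefficients in each block $U_b\times U_b^c$, and at most $s_*$ on the diagonal.

Each estimate (7) is within $2\tau$ of the corresponding coefficient of $G^\circ$. After thresholding, zero coefficients are estimated exactly, and the others have error at most $4\tau$. Hence

$$\|\widehat G-G\|_F\le\tau+4\tau\sqrt{2\ell s_*^2+s_*}\le8\tau s_*\sqrt\ell.$$

The matrices $M_\lambda^{-1}\widehat M$ and $G^{-1}\widehat G$ are similar. The quantity in the lemma therefore equals $\|G^{-1/2}(\widehat G-G)G^{-1/2}\|_F$. By Lemma 5 this is $O(\rho^2\tau s_*\sqrt\ell)$, which is at most $\varepsilon/100$ for large $\alpha_1$. ∎

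The next lemma allows the same traces to be used in every round. This is why the sample size does not depend on $\kappa$.

**Lemma 7** *With probability at least $1-\delta$, the initial $\lambda$ lies in $[\mathrm{tr}\,M,3\,\mathrm{tr}\,M]$, and every estimate (7) has error at most $\tau$, simultaneously for all $\lambda\ge0$ and all $M'$ satisfying (11).*

*Proof.* The vector $\xi$ is a linear image of $(1,z)$ with $z$ standard normal. The variance formula for Gaussian quadratic forms then gives, for symmetric $A$,

$$\mathrm{Var}[\xi^TA\xi]\le2\|M^{1/2}AM^{1/2}\|_F^2.\tag{12}$$

Take $A=\mathrm{Id}$. Each group has at least 64 traces, so Chebyshev's inequality gives $|\mathrm{tr}\,\overline M_i-\mathrm{tr}\,M|\le\frac12\mathrm{tr}\,M$ with probability at least $7/8$. By Hoeffding's inequality, the claim about the initial $\lambda$ fails with probability at most $\delta/2$.

Let $\mathcal W$ be the family of matrices with entries

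$$W_{ij}=D_i\mathbf 1_{i=j}+\varphi_{ij}/(h_ih_j),$$

where, for some partition into at most $\rho$ cells:

- $D$ is constant on each cell;
- $h$ is positive, and is a polynomial of degree at most $2\nu$ on each cell;
- $\varphi$ is symmetric, and on each product of two cells is a polynomial of degree at most $2\nu$ in each of $x_i$ and $x_j$.

This family does not depend on the data. By (6) and Lemma 5, every $W$ produced under (11) lies in $\mathcal W$ and satisfies $\|WMW\|\le\|G\|\le8\rho$.

Regard a whole group as one sample point. For $W\in\mathcal W$ and a test matrix $B$, consider the event

$$|\langle B,W(\overline M_i-M)W\rangle|>\tau.\tag{13}$$

If $\|WMW\|\le8\rho$, then (12) bounds the variance for a single trace by $128\rho^2$. In that case (13) has probability at most $1/8$.

There are $N^{O(\rho)}$ choices of the partition and of $B$. For each choice, $W$ has $v=O(\rho^2n^2)$ real parameters. After squaring and multiplying by $\prod_jh_j^8$, condition (13) is a polynomial inequality of degree $O(N)$ in these parameters. By (F1), the events (13) produce at most $N^{O(\rho)}(O(NL/v))^v$ patterns on $L\ge v$ groups. Their VC dimension is therefore $O(\rho^2n^2\ell)$.

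By (F2) and the choice of $\alpha_3$, with probability at least $1-\delta/2$ all these events have empirical frequency within $1/4$ of their probability. Then for every relevant $W$ and $B$, at most $3/8$ of the groups satisfy (13). So the median has error at most $\tau$. ∎

**Completing the Proof** Work on the event of Lemma 7. Initially $\frac12M_\lambda\preceq\lambda\,\mathrm{Id}\preceq M_\lambda$, so (11) holds. If (11) holds in some round, Lemma 6 gives $0.99M_\lambda\preceq\widehat M\preceq1.01M_\lambda$. Since $M_{\lambda/2}\preceq M_\lambda\preceq2M_{\lambda/2}$, condition (11) holds in the next round.

*Running time.* The test (8) succeeds at the latest when $\lambda\le\varepsilon\lambda_{\min}(M)/(200\sqrt{N+1})$. The formula for $FF^T$ shows that $M$ has condition number $O(N^3\kappa)$. So there are $O(\log(N\kappa/\varepsilon))$ rounds.

Each round consists of linear algebra and $O(N^2)$ programs of the form (5). Within $\mathcal P_\nu(I)$, the feasible set of (5) contains a ball of radius $\frac12$ and lies in a ball of radius $\sqrt N$, both centered at the constant vector $\frac32$. On this set the objective lies between $\lambda_{\min}(A)$ and $4\|A\|$, and $A$ has condition number $O(N^3\kappa)$ by (11). An eigenvector computation gives the objective and a subgradient. The ellipsoid method therefore finds a factor-2 solution in $\mathrm{poly}(N,\log\kappa)$ operations.

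*Accuracy.* At termination, (8) and $\lambda_{\min}(\widehat M)\le1.01(\lambda_{\min}(M)+\lambda)$ give $\lambda\sqrt{N+1}/\lambda_{\min}(M)\le\varepsilon/90$. With Lemma 6,

$$\|M^{-1/2}\widehat MM^{-1/2}-\mathrm{Id}\|_F\le\Big(1+\frac\varepsilon{90}\Big)\frac\varepsilon{100}+\frac\varepsilon{90}\le\frac\varepsilon{40}.$$

Invertible affine changes of $Y$ preserve this relative error and the KL divergence, and they commute with the construction (9). We may therefore assume that $\mathcal D=\mathcal N(0,\mathrm{Id})$ and $\|\widetilde M-\mathrm{Id}\|_F\le\varepsilon/40$.

The mean $\widehat m$ and covariance $\widehat S$ in (9) then satisfy $\|\widehat m\|\le\varepsilon/30$ and $\|\widehat S-\mathrm{Id}\|_F\le\varepsilon/30$. Using $x^{-1}-1+\log x\le(x-1)^2$ for $|x-1|\le1/30$, we obtain

$$\begin{aligned}\mathrm{KL}(\mathcal D\,\|\,\widehat{\mathcal D})&=\tfrac12\big(\mathrm{tr}\,\widehat S^{-1}-N+\log\det\widehat S+\widehat m^T\widehat S^{-1}\widehat m\big)\\&\le\|\widehat S-\mathrm{Id}\|_F^2+\|\widehat m\|^2\le\varepsilon^2.\qquad∎\end{aligned}$$
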